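\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\p}{\mathsf{p}}
\newcommand{\cg}{\mathsf{c}}
\newcommand{\ub}{{\bar u}}
\newcommand{\Rp}{R_\p}
\newcommand{\Rc}{R_\cg}
\newcommand{\Xp}{X_\p}
\newcommand{\Xc}{X_\cg}
\newcommand{\Yp}{Y_\p}
\newcommand{\Yc}{Y_\cg}
\newcommand{\Tp}{T_\p}
\newcommand{\Tc}{T_\cg}
\newcommand{\Tf}{T_\mathsf{f}}
\newcommand{\lp}{\lambda_\p}
\newcommand{\lc}{\lambda_\cg}
\newcommand{\snr}{\mathsf{S}}
\newcommand{\inr}{\mathsf{I}}
\newcommand{\Cc}{\mathsf{C}}
\newcommand{\GAP}{\mathsf{GAP}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}

\title{The Two-user Causal Cognitive Interference Channel: Short Proofs of the Semi-deterministic Outer Bounds and of the Symmetric Gaussian Constant Gap in Weak Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
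\maketitle

\begin{abstract}
This paper revisits two theorems of Cardone, Tuninetti and Knopp on the Causal Cognitive Interference Channel (CCIC), an interference channel in which one source overhears the other. The first bounds $2\Rp+\Rc$ and $\Rp+2\Rc$ for injective semi-deterministic channels whose noises are independent across the two source-destination pairs. The second determines to within a constant gap the capacity region of the symmetric Gaussian channel with independent noises in weak interference.

Both are derived here from three inequalities per user, which involve the amounts of information that the two sources leak. Adding the inequalities gives the first theorem. For the second, the two leakages are used to split the rates in a single code, which has one power allocation and cancels known interference linearly. Neither binning nor Fourier-Motzkin elimination is needed. The resulting gap is $4$ bits instead of $5$, and $2$ bits when the cooperation link is at least as strong as the direct links. The earlier $1$-bit result for very strong cooperation is recalled in an appendix.
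\end{abstract}

\section{Introduction}
In the two-user Causal Cognitive Interference Channel (CCIC), a {\it primary} source (PTx) and a {\it cognitive} source (CTx) send independent messages to their destinations (PRx and CRx) over a shared medium. While it transmits, the CTx hears a noisy version of the primary signal and may adapt its later symbols to it.

Cardone, Tuninetti and Knopp \cite{CTK} found outer bounds on $2\Rp+\Rc$ and $\Rp+2\Rc$ for the Injective Semi-Deterministic (ISD) CCIC with noises independent across the two pairs. They used them to approximate the capacity region of the symmetric Gaussian CCIC (GCCIC) with independent noises in weak interference. We give a short proof of both results. To any code we attach two numbers $\lp$ and $\lc$, which measure how much each source reveals to the other pair. The converse is written in terms of these numbers, and the same numbers then say how to divide the messages among the layers of a Gaussian code.

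\subsection{Related past work}

\subsubsection{The CCIC}
The outer bounds were announced in \cite{CTKS-ISIT}. In \cite{CTK} each has its own entropy computation, as does a companion sum-rate bound, and all rest on two Markov chains verified on functional dependence graphs. The inner bound of \cite{CTK} specializes a binning scheme of Yang and Tuninetti \cite{YT} and has eight auxiliary random variables and twenty rate constraints. It undergoes two Fourier-Motzkin eliminations, and the results are compared with the outer bound in four parameter regimes, each with its own power allocation. Very strong cooperation had been treated before in \cite{CTKS}. We know of no later proof of either theorem.

\subsubsection{Converse techniques}
Bounding each rate in several ways, so that the multi-letter terms cancel in suitable sums, is the method of El Gamal and Costa \cite{EGC} and of Telatar and Tse \cite{TT} for the non-cooperative Interference Channel (IC); see also \cite[Ch.~6]{EGK}. For the linear deterministic IC, Bresler and Tse \cite{BT} wrote the converse directly in terms of common and private rates. Our genie signals are those of Prabhakaran and Viswanath \cite{PV} and of \cite{CTK}. The conditional independence of the two sources given the overheard signal also appears in \cite{PV}, and is related to dependence balance \cite{HW}.

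\subsubsection{Coding techniques}
Common and private messages are due to Han and Kobayashi \cite{HK}, and placing private signals at the noise level of the other destination to Etkin, Tse and Wang \cite{ETW}. Our six message parts, block Markov structure and backward decoding follow \cite{YT,CTK}. Linear cancellation of a cooperative private signal was used in \cite{PV,WT}.

\subsection{Contributions}
\begin{enumerate}
\item We prove a converse with two parameters (Lemma~\ref{lem:leak}), by one argument that covers both users. Each bound of \cite[Theorem 1]{CTK} is a sum of three of its inequalities.
\item We analyze from first principles one Gaussian scheme, without binning, whose powers are given by the same formulas for every cooperation gain (Lemma~\ref{lem:inner}).
\item We read the rates of this scheme off the converse. Together with time division, this proves parts 1 and 2 of \cite[Theorem 2]{CTK}, with $4$ bits in place of $5$ in part 1. Part 3 is quoted in \cite{CTK} from \cite{CTKS}; we recall its proof and claim no novelty for it.
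\end{enumerate}

\subsection{Paper organization}
Section~\ref{sec:model} sets up the channels. Section~\ref{sec:outer} proves the ISD outer bounds and Section~\ref{sec:gap} the constant gap. Section~\ref{sec:concl} concludes, and the Appendix treats very strong cooperation.

\subsection{Notation}
The subscripts $\p$ and $\cg$ refer to the primary and cognitive pairs. If $u$ is one of them, $\ub$ is the other. We write $X:=(\Xp,\Xc)$, $U^j:=(U_1,\dots,U_j)$ and $[x]^+:=\max\{x,0\}$. Logarithms are to base $2$. Statements of \cite{CTK} are numbered as in its arXiv version.

\section{System Model}
\label{sec:model}

\subsection{The ISD channel}
At each channel use, the inputs produce $(\Tp,\Tf,\Tc)$ according to the memoryless law
\begin{equation}
P_{\Tp,\Tf|\Xp}\,P_{\Tc|\Xc}. \label{eq:law}
\end{equation}
Thus the noises in $\Tp$ and $\Tf$ may be arbitrarily dependent, but they are independent of the noise in $\Tc$, as in \cite{CTK,CTKS-ISIT}. The PRx, the CRx and the CTx observe, respectively,
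\[
\Yp=f_\p(\Xp,\Tc),\qquad \Yc=f_\cg(\Xc,\Tp),\qquad Y_{\mathsf{Fc}}=f_{\mathsf f}(\Xc,\Tf),
\]
where each function is injective in its second argument.

A code of length $N$ has independent uniform messages $W_\p$ and $W_\cg$ of rates $\Rp$ and $\Rc$. At time $i$, the input of the PTx is a function of $W_\p$. That of the CTx is a function of $(W_\cg,Y_{\mathsf{Fc}}^{i-1})$, or equivalently of $(W_\cg,\Tf^{i-1})$. Destination $u$ estimates $W_u$ from $Y_u^N$. The capacity region is the closure of the set of rate pairs attainable with vanishing error probability. As usual, a union of regions over input distributions is also taken with its closure; for finite alphabets the unions below are already closed.

\subsection{The Gaussian noise channel}
The symmetric GCCIC is the ISD channel
\begin{align*}
\Tp&=\sqrt{\inr}\,{\rm e}^{{\rm j}\theta_\p}\Xp+Z_\cg, & \Tc&=\sqrt{\inr}\,{\rm e}^{{\rm j}\theta_\cg}\Xc+Z_\p, & \Tf&=\sqrt{\Cc}\,\Xp+Z_{\mathsf f},\\
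\Yp&=\sqrt{\snr}\,\Xp+\Tc, & \Yc&=\sqrt{\snr}\,\Xc+\Tp, & Y_{\mathsf{Fc}}&=\Tf,
\end{align*}
with arbitrary phases and with average power at most $1$ at each source. The noises are $\mathcal{CN}(0,1)$ and, as in \cite[Sec.~IV]{CTK}, mutually independent. The interference is weak if $\inr<\snr$.

\begin{defi}
An outer bound $\mathcal O$ is achievable to within $\GAP$ bits if $([\Rp-\GAP]^+,[\Rc-\GAP]^+)$ lies in the capacity region for every $(\Rp,\Rc)\in\mathcal O$.
\end{defi}

\section{Outer Bounds for the ISD CCIC}
\label{sec:outer}

\begin{theorem}[{\cite[Theorem 1]{CTK}}]
\label{th:outer}
Every pair in the capacity region of an ISD CCIC with law \eqref{eq:law} satisfies, for some input distribution $P_{\Xp,\Xc}$ and for both $u=\p$ and $u=\cg$,
\begin{equation}
2R_u+R_\ub\le I(X;Y_u)+I(X_u;Y_u|\Tf,Y_\ub,X_\ub)+I(X;Y_\ub,\Tf|T_\ub). \label{eq:main}
\end{equation}
\end{theorem}

Let $L_u$ collect the signals that source $u$ leaks to the other pair, and let $V_u$ be the observation of destination $u$ when it is helped by a genie:
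\[
L_\p:=(\Tp,\Tf),\qquad L_\cg:=\Tc,\qquad V_u:=(T_u,\Tf,Y_u).
\]

\begin{lemma}
\label{lem:leak}
Consider a code with $N(R_u-\epsilon)\le I(W_u;Y_u^N)$ for both $u$, and let $X$ have its time-averaged input distribution. There are $\lp,\lc\ge0$ such that, for both $u$,
\begin{subequations}
\label{eq:leak}
\begin{align}
R_u-\epsilon+\lambda_\ub&\le I(X;Y_u)+I(X;L_\ub|T_\ub), \label{eq:la}\\
R_u-\epsilon+\lambda_\ub&\le \lambda_u+I(X;V_u|L_u), \label{eq:lb}\\
R_u-\epsilon&\le \lambda_u+I(X;V_u|L_u,X_\ub). \label{eq:lc}
\end{align}
\end{subequations}
\end{lemma}

\begin{IEEEproof}
Let $i$ be uniform on $\{1,\dots,N\}$ and independent of the messages and noises. A channel variable $U$ without time index stands for $U_i$, and $U^-:=(i,U^{i-1})$. Call a variable {\it past} if it is a function of $i$, the messages, and the outputs before time $i$. The inputs at time $i$ are past variables. If $D,E$ are past and $U,U'$ are tuples of outputs at time $i$, then
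\begin{equation}
I(X;U|U',D)=I(E;U|U',D)+I(X;U|U',D,E), \label{eq:id}
\end{equation}
because, the channel being memoryless, both sides equal $I(X,E;U|U',D)$. In particular, {\it dropping past variables from the conditioning cannot decrease $I(X;\cdot\,|\,\cdot)$.}

Define
\[
\lambda_u:=I(X;L_u|T_u^-,\Tf^-),\qquad K_u:=(W_u,\Tp^-,\Tc^-,\Tf^-).
\]
Given $\Tf^-$, the two tuples $(W_u,X_u,T_u^-,L_u)$, $u\in\{\p,\cg\}$, are independent. Indeed, the cognitive one is computed from $\Tf^-$, $W_\cg$ and the noise of the channel $P_{\Tc|\Xc}$, and the last two are independent of $(i,W_\p,\Tp^N,\Tf^N)$. Since $L_\ub$ depends on the past only through $X_\ub$, it follows that
\begin{equation}
\lambda_\ub=I(X_\ub;L_\ub|T_\ub^-,\Tf^-)=I(X;L_\ub|K_u). \label{eq:other}
\end{equation}

Let $U$ be $Y_u$ or $V_u$. The chain rule gives $R_u-\epsilon\le I(W_u;U|U^-)$. As $K_u$ determines $(U^-,W_u)$, identity \eqref{eq:id} yields
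\begin{equation}
R_u-\epsilon+I(X;U|K_u)\le I(X;U|U^-). \label{eq:key}
\end{equation}
Note that $K_u$ also determines $X_u$. So, given $K_u$, the output $Y_u$ reveals $T_\ub$, and $V_u$ reveals $L_\ub$.

For $U=Y_u$, inequality \eqref{eq:key} gives \eqref{eq:la}, because by \eqref{eq:other}
\[
\lambda_\ub=I(X;T_\ub|K_u)+I(X;L_\ub|T_\ub,K_u)\le I(X;Y_u|K_u)+I(X;L_\ub|T_\ub).
\]
For $U=V_u$ it gives \eqref{eq:lb}, because $\lambda_\ub\le I(X;V_u|K_u)$ and
\begin{equation}
I(X;V_u|V_u^-)=I(X;L_u|V_u^-)+I(X;V_u|L_u,V_u^-)\le\lambda_u+I(X;V_u|L_u). \label{eq:split}
\end{equation}
Finally, the independence of the messages and \eqref{eq:id} give
\[
R_u-\epsilon\le I(W_u;V_u|V_u^-,W_\ub)\le I(X;V_u|V_u^-,W_\ub).
\]
Split the last term as in \eqref{eq:split}. Since $(V_u^-,W_\ub)$ determines $X_\ub$, we may keep $X_\ub$ in the conditioning of the second summand, and \eqref{eq:lc} follows.
\end{IEEEproof}

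\begin{IEEEproof}[Proof of Theorem~\ref{th:outer}]
By Fano's inequality, Lemma~\ref{lem:leak} applies with $\epsilon\to0$. Add \eqref{eq:la} and \eqref{eq:lc} for user $u$ to \eqref{eq:lb} for user $\ub$. The leakages cancel,\footnote{If the right side of \eqref{eq:main} is finite, the same inequalities show that both leakages are finite.} and \eqref{eq:main} follows from
\begin{align*}
I(X;L_\ub|T_\ub)+I(X;V_\ub|L_\ub)&=I(X;Y_\ub,\Tf|T_\ub),\\
I(X;V_u|L_u,X_\ub)&=I(X_u;Y_u|T_u,\Tf,X_\ub)=I(X_u;Y_u|\Tf,Y_\ub,X_\ub).
\end{align*}
The first line is the chain rule. The second uses injectivity and, for $u=\cg$, the equality $I(\Xc;\Tf|\Tc,\Xp)=0$ given by \eqref{eq:law}.
\end{IEEEproof}

\section{Constant Gap for the Symmetric GCCIC}
\label{sec:gap}

\begin{theorem}
\label{th:gap}
The symmetric GCCIC with independent noises and $\inr<\snr$ has an outer bound that is achievable to within
\begin{enumerate}
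\item $4$ bits, for every $\Cc\ge0$;
\item $2$ bits, if $\Cc\ge\snr$;
\item $1$ bit, if $\Cc\ge\Delta_{\rm th}:=\Big(\snr+\inr+2\sqrt{\inr\snr\tfrac{\inr}{1+\inr}}\Big)(1+\inr)$ \cite{CTKS}.
\end{enumerate}
In parts 1 and 2 the outer bound may be taken to be that of \cite[Lemma 2]{CTK}.
\end{theorem}

This implies \cite[Theorem 2]{CTK}, which gives $5$ bits for $\Cc\le\snr$, $2$ bits for $\snr<\Cc<\Delta_{\rm th}$, and $1$ bit otherwise. Parts 1 and 2 are proved in this section, and part 3 in the Appendix. We abbreviate
\begin{align*}
n&:=\log(1+\snr), & M&:=\log\big(1+(\sqrt\snr+\sqrt\inr)^2\big),\\
k&:=\log(1+\Cc), & z&:=\log\Big(1+\frac{\Cc}{1+\inr}\Big),\\
q_\p&:=\log\Big(1+\frac{\snr}{1+\inr+\Cc}\Big), & q_\cg&:=\log\Big(1+\frac{\snr}{1+\inr}\Big),\\
A_\p&:=\log\Big(1+\frac{\snr}{1+\inr+\Cc}+\inr\Big), & A_\cg&:=\log\Big(1+\frac{\snr}{1+\inr}+\frac{\inr}{1+\Cc}\Big).
\end{align*}

\subsection{Outer bound region}

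\begin{lemma}
\label{lem:gauss}
The capacity region lies in the set $\mathcal O$ of non-negative pairs such that $\Rc\le n$ and, for some $\lp\in\mathbb R$ and $\lc\ge0$,
\begin{subequations}
\label{eq:O}
\begin{align}
\Rp+\lc&\le M, & \Rc+\lp&\le M+z, \label{eq:Oa}\\
\Rp+\lc&\le\lp+A_\p+1, & \Rc+\lp&\le\lc+k+A_\cg+1, \label{eq:Ob}\\
\Rp&\le\lp+q_\p, & \Rc&\le\lc+q_\cg. \label{eq:Oc}
\end{align}
\end{subequations}
\end{lemma}

\begin{IEEEproof}
The inequality $\Rc\le n$ is the cut-set bound $\Rc\le I(\Xc;\Yc|\Xp)$. To evaluate \eqref{eq:leak}, let $U$ be a scalar output whose noise is independent of $(X,U')$. By the maximum entropy property of the Gaussian law, $I(X;U|U')$ is at most the logarithm of the mean square error of any estimate of $U$ from $U'$.

Linear estimation recovers $X_u$ from $T_u$ with error at most $1/(1+\inr)$. It recovers $\Xp$ from $\Tf$ with error at most $1/(1+\Cc)$, and from $(\Tp,\Tf)$ with error at most $1/(1+\inr+\Cc)$. Hence
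\begin{gather*}
I(X;Y_u)\le M,\qquad I(X;\Tf|\Tp)\le z,\qquad I(X;\Tf|\Tc)\le k,\\
I(X;Y_u|T_u,\Tf,X_\ub)\le q_u,\qquad I(X;Y_u|T_u,\Tf)\le A_u+1,
\end{gather*}
where the last bound uses $|a+b|^2\le2|a|^2+2|b|^2$. Substitute these in \eqref{eq:leak} and let $\epsilon\to0$ along a subsequence on which the leakages, which are bounded by \eqref{eq:la}, converge.
\end{IEEEproof}

In particular, every pair in $\mathcal O$ satisfies
\begin{equation}
\Rp\le M,\qquad \Rc\le n,\qquad \Rp+\Rc\le M+q_\cg. \label{eq:three}
\end{equation}

\subsection{Transmission strategy and achievable rates}

The PTx splits its message into four parts, numbered 1 to 4, and the CTx splits its message into parts 5 and 6. Parts 1 and 2 are {\it cooperative}: the CTx learns them one slot in advance. Parts 1, 3 and 5 are {\it common}: they take part in the decoding at both destinations. Part $j$ has rate $r_j$, and several subscripts denote a sum, as in $r_{563}:=r_5+r_6+r_3$.

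\begin{lemma}
\label{lem:inner}
Let $g:=\inr/\snr\le1/6$ and $r_1,\dots,r_6\ge0$. Suppose that each condition in the last column of Table~\ref{tab} holds whenever the first rate in its sum is positive. Then $(r_{1234},r_{56})$ lies in the capacity region. If $r_3=r_4=0$, the bound $k-2$ in row 1 may be raised to $k-1$.
\end{lemma}

\begin{table}[!ht]
\centering
\caption{Error events and rate conditions}
\label{tab}
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{rlllll}
\hline
Row & Node & First wrong index & Codewords that differ & Lower bound on $\sigma^2+P$ & Condition\\
\hline
1 & CTx & $m_1'$ & $G_1,G_2$ & $1+\Cc/2$ & $r_{12}\le k-2$\\
2 & CTx & $m_2'$ & $G_2$ & $1+\frac{\Cc}{1+\inr}$ & $r_2\le z-1$\\
\hline
3 & PRx & $m_1$ & $G_0,\dots,G_5$ & $1+\snr$ & $r_{12345}\le n-1$\\
4 & PRx & $m_2$ & $G_0,G_2,G_4$ & $1+\snr\max\{\frac14,\frac1{1+\inr}\}$ & $r_{2345}\le\max\{n-3,q_\cg-1\}$\\
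5 & PRx & $m_3$ & $G_3,G_4$ & $1+\frac{\snr}{1+\Cc}$ & $r_{345}\le n-k-1$\\
6 & PRx & $m_4$ ($m_5$ wrong) & $G_4,G_5$ & $1+\snr P_4+\inr/2$ & $r_{45}\le A_\p-2$\\
7 & PRx & $m_4$ ($m_5$ right) & $G_4$ & $1+\snr P_4$ & $r_4\le q_\p-1$\\
\hline
8 & CRx & $m_1$ & $G_1,G_3,G_5,G_6$ & $1+\snr$ & $r_{1563}\le n-1$\\
9 & CRx & $m_5$ & $G_5,G_6$ & $1+\snr/2$ & $r_{563}\le n-2$\\
10 & CRx & $m_6$ ($m_3$ wrong) & $G_3,G_6$ & $1+\frac{\snr}{1+\inr}+\frac{\inr}{1+\Cc}$ & $r_{63}\le A_\cg-1$\\
11 & CRx & $m_6$ ($m_3$ right) & $G_6$ & $1+\frac{\snr}{1+\inr}$ & $r_6\le q_\cg-1$\\
\hline
\end{tabular}
\end{table}

\begin{IEEEproof}
{\it Encoding.} Use $J$ slots of length $N$. In a given slot, let $m_1,\dots,m_6$ be the current message parts, and let $m_1',m_2'$ be parts 1 and 2 of the next slot. Fix $(m_1,m_2)$ in the first slot and $(m_1',m_2')$ in the last; the rate lost vanishes as $J\to\infty$. For each slot draw seven independent codebooks, where $G_j$ has i.i.d.\ $\mathcal{CN}(0,P_j)$ entries, and send
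\begin{align*}
\Xp&=G_0(m_1,m_2)+G_1(m_1,m_1')+G_2(m_1,m_1',m_2,m_2')\\
&\qquad+G_3(m_1,m_1',m_3)+G_4(m_1,m_1',m_2,m_2',m_3,m_4),\\
\Xc&=G_5(m_1,m_5)+G_6(m_1,m_5,m_6)-\sqrt g\,{\rm e}^{{\rm j}\theta_\p}G_0(m_1,m_2).
\end{align*}
The last term removes $G_0$ from $\Yc$. In $\Yp$ it leaves $G_0$ a power gain of at least $\snr(1-g)^2\ge\snr/2$. The powers are fixed by giving each source total power $1$ and setting
\[
P_4=\frac1{1+\max\{\inr,\Cc\}},\qquad P_2+P_4=P_6=\frac1{1+\inr},\qquad P_3+P_4=\frac1{1+\Cc},\qquad P_0=P_1.
\]
All are non-negative, since $2P_0=\frac{\min\{\inr,\Cc\}}{1+\min\{\inr,\Cc\}}\le1-P_6$. Moreover $P_5+P_6=1-gP_0\ge1/2$.

{\it Decoding.} Each node chooses the candidate signal nearest to what it receives. The CTx proceeds forward through the slots and the destinations backward.
\begin{itemize}
\item The CTx knows $(m_1,m_2)$ and searches over $(m_1',m_2')$, with $G_3,G_4$ as noise.
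\item The PRx knows $(m_1',m_2')$ and searches over $(m_1,\dots,m_5)$, with $G_6$ as noise. A mistake in $m_5$ alone is harmless.
\item The CRx knows $m_1'$ and searches over $(m_1,m_5,m_6,m_3)$, with $G_2,G_4$ as noise. A mistake in $m_3$ alone is harmless.
\end{itemize}
By the choice of powers, the total noise at each node is i.i.d.\ Gaussian with variance $\sigma^2\le2$.

{\it Error analysis.} By a union bound over the decoding steps, each step may be analyzed with all earlier decisions replaced by the true values. Consider at most $2^{Nr}$ false candidates, each of which differs from the truth in codewords of total received power at least $P$. The probability that one of them is chosen vanishes as $N\to\infty$ if
\begin{equation}
r<\log(\sigma^2+P)-\log\sigma^2. \label{eq:pack}
\end{equation}
To see this, group the candidates by the exact set of codewords that differ, and subtract the shared codewords. Each group then faces a point-to-point Gaussian channel in which every false word is independent of the true word and of the noise. This is all that the usual random coding union bound requires.

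Table~\ref{tab} sorts the harmful candidates by their first wrong index, in the search orders given above. A row is empty if that index has rate zero. Otherwise it has at most $2^{Nr}$ candidates, where $r$ is the sum in its condition. The fifth column follows directly from the powers, except in three rows. In rows 3 and 8, $\sigma^2+P$ is the whole received power, which is at least
\[
1+\snr(1-P_0)+\snr(1-g)^2P_0+\inr(1-gP_0)\quad\text{and}\quad 1+\inr(1-P_0)+\snr(1-gP_0),
\]
respectively. Both expressions equal $1+\snr+\inr(1-2P_0)\ge1+\snr$. In row 4 we have $r_2>0$, so row 2 forces $z>1$ and hence $\Cc>\inr$. Therefore
\[
P\ge\snr\Big(\frac{P_0}2+P_2+P_4\Big)=\snr\,\frac{1+\inr/4}{1+\inr}.
\]

In every row, the bound in the last column is at most the logarithm of the fifth column minus $1$. So \eqref{eq:pack} holds once all rates are multiplied by any factor less than $1$. It still holds after a small enough reduction of all powers, and then a source exceeds its power constraint with vanishing probability; in that event it stays silent.

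Finally, if $r_3=r_4=0$, the CTx can include $G_3$ and $G_4$ in its candidate signals. The fifth column of rows 1 and 2 remains valid, and now $\sigma^2=1$, which gains one bit.
\end{IEEEproof}

\subsection{Constant gap characterization}
We now prove parts 1 and 2 of Theorem~\ref{th:gap} for the outer bound $\mathcal O$. Fix $(\Rp,\Rc)\in\mathcal O$, with $\lp,\lc$ as in \eqref{eq:O}. Note that $M\le n+2\log(1+\sqrt g)\le n+2$.

Time division achieves every pair whose sum is at most $n$. By \eqref{eq:three}, it suffices if one of the two rates is at most $\GAP$, and it gives a gap of $2$ bits if $M+q_\cg\le n+4$. The latter holds whenever $g\ge1/6$, since then $s:=\sqrt g+1/\sqrt g<3$ and
\[
2^{M+q_\cg-n}\le(1+\sqrt g)^2(1+1/g)=s(s+2)<16 .
\]
As $(1+1/\sqrt6)^2<2$, we may therefore assume that
\[
g<1/6,\qquad M\le n+1,\qquad q_\cg>3,\qquad \Rp,\Rc>\GAP.
\]
It remains to split $(\Rp-\GAP,\Rc-\GAP)$ so that Lemma~\ref{lem:inner} applies.

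\subsubsection{Any $\Cc$, with $\GAP=4$}
Let $r_5:=\min\{\lc,\Rc-4\}$ and $r_6:=\Rc-4-r_5$. Cut the real line at the points $t_1\le t_2\le t_3$ given by
\[
t_3:=\lp-1,\qquad t_2:=\min\{t_3,k-2\},\qquad t_1:=t_2-[z-1]^+ .
\]
Let $r_1,\dots,r_4$ be the lengths of the portions of $[0,\Rp-4]$ in the four resulting intervals, from left to right. Then
\begin{equation}
r_3\le t_3-t_2=[\lp-k+1]^+,\qquad r_{13}\le[\lp-z+1]^+. \label{eq:r13}
\end{equation}
If $r_1=0$, the second bound follows from the first and $z\le k$. If $r_1>0$, it follows from $r_{13}\le t_1+t_3-t_2\le\lp-z$. We check the table.
\begin{itemize}
\item {\it Rows 1, 2.} If $r_1>0$, then $r_{12}\le t_2\le k-2$. If $r_2>0$, then $r_2\le t_2-t_1=z-1$.
\item {\it Rows 3, 4.} By \eqref{eq:Oa}, $r_{12345}\le\Rp-4+\lc\le n-3$.
\item {\it Row 5.} If $r_3>0$, then $t_2=k-2$, so $r_{345}\le\Rp-4-t_2+\lc\le n-k-1$.
\item {\it Rows 6, 7.} If $r_4>0$, then $r_4\le\Rp-3-\lp$. So $r_{45}\le A_\p-2$ by \eqref{eq:Ob}, and $r_4\le q_\p-3$ by \eqref{eq:Oc}.
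\item {\it Rows 8, 9.} By \eqref{eq:r13} and \eqref{eq:Oa}, $r_{1563}\le\max\{\Rc-4,M-3\}\le n-2$.
\item {\it Rows 10, 11.} If $r_6>0$, then $r_6=\Rc-4-\lc\le q_\cg-4$ by \eqref{eq:Oc}. By \eqref{eq:r13} and \eqref{eq:Ob}, $r_{63}\le\max\{q_\cg-4,A_\cg-2\}=A_\cg-2$.
\end{itemize}

\subsubsection{$\Cc\ge\snr$, with $\GAP=2$}
Now $k\ge n$ and $z\ge q_\cg$, and only \eqref{eq:three} is needed. Take $r_3=r_4=0$ and
\[
r_1:=[\Rp-q_\cg]^+,\quad r_2:=\min\{\Rp,q_\cg\}-2,\quad r_5:=[\Rc-q_\cg-1]^+,\quad r_6:=\min\{\Rc-2,q_\cg-1\}.
\]
These rates are non-negative, with $r_{12}=\Rp-2$ and $r_{56}=\Rc-2$. Rows 5 to 7 are not required.
\begin{itemize}
\item {\it Rows 1, 2.} We have $r_{12}\le n-1\le k-1$ and $r_2\le z-2$.
\item {\it Rows 3, 4.} We have $r_{125}=\max\{\Rp-2,\Rp+\Rc-q_\cg-3\}\le n-1$ and $r_{25}\le\max\{q_\cg-2,n-3\}$.
\item {\it Row 8.} If $r_1>0$, then $r_{156}=\Rp+\Rc-q_\cg-2\le n-1$.
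\item {\it Rows 9 to 11.} We have $r_{56}\le n-2$ and $r_6\le q_\cg-1\le A_\cg-1$.
\end{itemize}
Hence $\mathcal O$ is achievable to within the stated gaps.

\subsection{Comparison with the explicit outer bound}
It remains to justify the last sentence of Theorem~\ref{th:gap}. In our notation, the region of \cite[Lemma 2]{CTK} is given by the cut-set bound $\Rp\le\log(1+\Cc+\snr)$, by \eqref{eq:three}, and by
\begin{equation}
\begin{aligned}
\Rp+\Rc&\le M+z+q_\p, &\qquad 2\Rp+\Rc&\le M+q_\p+k+A_\cg+1,\\
\Rp+\Rc&\le k+A_\p+A_\cg+2, & \Rp+2\Rc&\le M+q_\cg+z+A_\p+1.
\end{aligned}
\label{eq:explicit}
\end{equation}
Each inequality in \eqref{eq:explicit} is a sum of two or three inequalities in \eqref{eq:O}. Conversely, if \eqref{eq:three} and \eqref{eq:explicit} hold, substitution shows that \eqref{eq:O} holds with
\begin{align*}
\lp&=\min\{M+z-\Rc,\ M+k+A_\cg+1-\Rp-\Rc\},\\
\lc&=\min\{M-\Rp,\ M+z+A_\p+1-\Rp-\Rc\},
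\end{align*}
and $\lc\ge0$ because $A_\p\ge q_\p$. So that region is exactly the intersection of $\mathcal O$ with the cut-set bound, and the gaps apply to it as well.

\section{Conclusions}
\label{sec:concl}
The bounds on $2\Rp+\Rc$ and $\Rp+2\Rc$ for the ISD CCIC arise when two leakages are eliminated from three inequalities per user. For the symmetric GCCIC with independent noises in weak interference, it pays to keep the leakages, because they prescribe a rate split. One linear superposition scheme and time division then come within $4$ bits of the outer bound, and within $2$ bits if $\Cc\ge\snr$. As in \cite{CTK}, the gap result does not cover asymmetric gains or correlated Gaussian noises.

\appendix[Very strong cooperation]
Part 3 of Theorem~\ref{th:gap} is \cite[Theorem 1, part 2]{CTKS}. For completeness we recall why it holds, using two published results.

First, revealing $W_\p$ to the CTx in advance can only enlarge the capacity region. For $\inr<\snr$, the enlarged region is the union over $\gamma\in[0,1]$ of
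\begin{equation}
\Rp\le\log\Big(1+\frac{(\sqrt\snr+\sqrt{(1-\gamma)\inr})^2}{1+\gamma\inr}\Big),\qquad \Rc\le\log(1+\gamma\snr); \label{eq:noncausal}
\end{equation}
see \cite{WVA,JV} and \cite[eq.~(5)]{CTKS}. Second, if an encoder knows in advance some i.i.d.\ Gaussian sequences that interfere additively on its Gaussian channel, dirty paper coding \cite{Costa} attains the interference-free rate. With high probability, its transmitted word is jointly typical with those sequences, for the law under which it is Gaussian and independent of them.

Use slots as before, with current primary message $m$, next primary message $m'$, and independent Gaussian codebooks $G,G',G''$. The PTx sends $G(m)+G'(m,m')$, with powers $\inr/(1+\inr)$ and $1/(1+\inr)$. The CTx sends $G''(m)$ with power $1-\gamma$, plus a dirty paper word of power $\gamma$ encoded against $(G,G'')$.

The CRx treats $G'$ as noise and attains at least $\log(1+\gamma\snr/2)$. The PRx decodes backward by joint typicality, with the dirty paper word as noise. A wrong $m$ changes all three codewords, so it succeeds at any rate below
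\[
\log\Big(1+\frac{\snr+(1-\gamma)\inr}{1+\gamma\inr}\Big).
\]
The CTx can decode $m'$ at such a rate, since $\Cc\ge\Delta_{\rm th}$ gives $z\ge\log(1+\snr+\inr)$. By $(a+b)^2\le2a^2+2b^2$, both rates are within one bit of \eqref{eq:noncausal}.

\end{document}
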